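# Gaussian Support Vector Machines are Universally Consistent Exactly Within an Explicit Hyperparameter Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian support vector machine (SVM) has a regularization weight $\lambda$ and a bandwidth $\sigma$. It has been known since 2002 that suitable choices make it universally consistent, but the available conditions are only sufficient. We give a necessary and sufficient one. With $n$ samples in $[0,1]^d$, the SVM is universally consistent if and only if
$$\log(e+\sigma_n)\ \ll\ \log\frac{\min(1,\sigma_n)^d}{\lambda_n}\ \ll\ n^{1/d}\log\big(1+\sigma_n^2n^{1/d}\big).$$
The two sequences are otherwise arbitrary. The proof builds on an idea of Li, Soltanolkotabi and Oymak: on clustered inputs a model has a nearly low-rank Jacobian, so it can fit label noise only at a large distance from the origin. We find this distance for every bandwidth. We then show that an SVM which is allowed to reach it makes errors on new inputs.

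## 1 Introduction

Gaussian SVMs withstand label noise with remarkably little regularization. Fix the bandwidth and take $\lambda_n=\exp(-n^{1/d})$. The permitted norm is then so large that every generalization bound polynomial in the norm is vacuous. Nevertheless, as we prove, the test error converges to the Bayes error for every distribution. With $\lambda_n=\exp(-0.001\,n^{1/d}\log n)$ this is no longer true.

Which hyperparameters, exactly, give consistency? For classical local averaging estimates the answer is well understood. The number $k$ of nearest neighbors should satisfy $1\ll k\ll n$ [2], and a smoothing bandwidth $h$ should satisfy $n^{-1/d}\ll h\ll1$ [3]. To our knowledge the corresponding question for the SVM has remained open, even for a fixed bandwidth. The main difficulty is necessity. A classifier can fit noisy labels with narrow spikes and still be consistent, so it is not enough to show that the SVM overfits.

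This paper answers the question for all deterministic sequences $(\lambda_n,\sigma_n)$ in every fixed dimension.

### 1.1 Prior Art

**Consistency of SVMs:** The first consistency theorems [4, 5, 6] keep $\lambda_n$ above $1/n$. Later oracle inequalities [7, 8, 9] allow shrinking bandwidths and much smaller $\lambda_n$. Their estimation terms exceed $1/(n\sigma_n^d)$ by at least logarithmic factors, and they give no converse. Vert and Vert [10] treat the SVM without offset at $\lambda_n\asymp\sigma_n^d$ under density assumptions. Bousquet and Schölkopf [11] observe that this suggests a coupling between the two hyperparameters. Keerthi and Lin [12] describe the extremes of the hyperparameter plane for a fixed sample. Our theorem gives the coupling as the sample grows.

**Capacity of Gaussian kernels:** Polynomial approximation of Gaussian function spaces underlies the entropy bounds of [13, 14], and our local Taylor expansion follows [13]. Belkin [15] proves a fat-shattering bound that is polylogarithmic in the norm. For fixed bandwidth, the sufficiency half of our theorem is close to what these estimates yield. Our main additions are necessity and sharpness across all bandwidths. Belkin, Ma and Mandal [16] show that overfitted kernel classifiers have norm $\exp(\Omega(n^{1/d}))$, and they report that such classifiers often predict well.

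**Overfitting to label noise:** Inconsistency of interpolation in fixed dimension is known for regression in Sobolev-type spaces [17, 18, 19]. For Gaussian kernel regression it is known under a universality ansatz [20]. These results do not bound the classification error of an SVM from below.

Our starting point is the analysis of early-stopped neural networks by Li, Soltanolkotabi and Oymak [1]. We take three ideas from it: the bimodal Jacobian, the resulting lower bound on the distance needed to fit noise, and the comparison of clustered data with data collapsed to the cluster centers.

### 1.2 Models

Let $(x_i,y_i)_{i=1}^n$ be i.i.d. from a distribution $P$ on $[0,1]^d\times\{\pm1\}$, with empirical measure $P_n$. A function $g$ predicts $+1$ where $g\ge0$ and $-1$ elsewhere. Its error probability is $\operatorname{err}(g)$, and $\operatorname{err}^*$ is the Bayes error.

**Classifier model:** Let $\mathcal K_\sigma(x,x')=\exp(-\|x-x'\|^2/2\sigma^2)$. Its reproducing kernel Hilbert space on $\mathbb R^d$ is $H_\sigma$, with norm $\|\cdot\|_\sigma$. Let $\ell(t)=(1-t)_+$. For $\lambda,\sigma>0$, the SVM returns $g_n=f_n+b_n$, where $(f_n,b_n)$ is any measurably chosen minimizer of
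$$\lambda\|f\|_\sigma^2+\frac1n\sum_{i=1}^n\ell\big(y_i(f(x_i)+b)\big),\qquad f\in H_\sigma,\ b\in\mathbb R.$$
Comparison with $(0,0)$ gives
$$\lambda\|f_n\|_\sigma^2+P_n\ell(yg_n)\le1.\tag{1}$$

**Definition 1.1 (Universal consistency).** The SVM with parameters $(\lambda_n,\sigma_n)$ is *universally consistent* if $\mathbb E\operatorname{err}(g_n)\to\operatorname{err}^*$ for every $P$.

The next two definitions, adapted from [1], describe our hard instances.

**Definition 1.2 (Corrupted constant labels).** The label is independent of the input and equals $-1$ with probability $1/4$. In this case $\operatorname{err}(g)-\operatorname{err}^*=\frac12P(g<0)$.

**Definition 1.3 (Clusterable inputs).** The inputs are *$(M,\varepsilon_0)$-clusterable* if their law gives mass $1/M$ to each of $M$ disjoint sets, and each set lies within Euclidean distance $\varepsilon_0$ of its own center.

We write $a_n\ll b_n$ for $b_n/a_n\to+\infty$, and $|x|$ for the maximum norm of a vector. The positive constants $c,C$ may change from line to line. They depend only on $d$ unless stated otherwise.

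## 2 Main results

Two quantities govern the SVM. The first measures the norm it may use, and the second measures the norm needed to fit noise. Both are on a logarithmic scale.

**Definition 2.1 (Budget and noise threshold).** Put $\bar\sigma=\min(1,\sigma)$ and $\varphi_\sigma(k)=k\log(1+\sigma^2k)$. Define
$$L_n=\log(\bar\sigma_n^d/\lambda_n),\qquad \Phi_n=\varphi_{\sigma_n}(n^{1/d}).$$

By (1), $\bar\sigma_n^d\|f_n\|_{\sigma_n}^2\le e^{L_n}$.

**Theorem 2.2 (Main result).** *Let $d\ge1$, and let $\lambda_n,\sigma_n>0$ be arbitrary deterministic sequences. The SVM is universally consistent if and only if*
$$\textup{(I)}\quad \frac{L_n}{\log(e+\sigma_n)}\to+\infty\qquad\text{and}\qquad\textup{(II)}\quad\frac{L_n}{\Phi_n}\to0.$$
*If both conditions hold, then $\operatorname{err}(g_n)\to\operatorname{err}^*$ almost surely for every $P$. Otherwise there is a single $P$, not depending on $n$, with $\limsup_n\mathbb E\operatorname{err}(g_n)>\operatorname{err}^*$.*

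**Fixed bandwidth.** The conditions become $\lambda_n\to0$ and $\log(1/\lambda_n)=o(n^{1/d}\log n)$.

**Varying bandwidth.** The admissible range changes form at $\sigma_n=n^{-1/(2d)}$.

| Bandwidth | Universally consistent exactly when |
|---|---|
| $n^{a}$, $a>0$ | $\log n\ll\log(1/\lambda_n)\ll n^{1/d}\log n$ |
| $n^{-a}$, $0\le a<\frac1{2d}$ | $\lambda_n\ll\sigma_n^d$ and $\log(1/\lambda_n)\ll n^{1/d}\log n$ |
| $n^{-a}$, $\frac1{2d}\le a<\frac1d$ | $\lambda_n\ll\sigma_n^d$ and $\log(1/\lambda_n)\ll n^{2/d-2a}$ |
| $n^{-a}$, $a\ge\frac1d$ | never |

**Fixed cost parameter.** Holding the usual SVM cost parameter fixed means $\lambda_n\asymp1/n$. The SVM is then universally consistent exactly when $n\sigma_n^d\to\infty$ and $\sigma_n\le n^{o(1)}$. No logarithmic factor is needed at the lower end.

**Other domains.** The pair (I), (II) is unchanged when $\sigma_n$ is multiplied by a constant. The theorem therefore holds on every bounded domain with nonempty interior.

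### 2.1 Fitting the label noise takes an enormous norm

The smallest possible population hinge loss is $2\operatorname{err}^*$. The next result shows that $\Phi_n$ is the price of going below this value on the sample.

**Theorem 2.3.** *Suppose $\Phi_n\to\infty$, and let $\varepsilon>0$. There is $c=c(d,\varepsilon)>0$ such that for every $P$, almost surely for all large $n$, every pair $(f,b)$ satisfies*
$$P_n\ell\big(y(f+b)\big)\le2\operatorname{err}^*-\varepsilon\quad\Longrightarrow\quad\bar\sigma_n^d\|f\|_{\sigma_n}^2\ge e^{c\Phi_n}.$$
*Conversely, for large $n=k^d$, every $\pm1$ labeling of the grid $\{1/k,\dots,1\}^d$ has an interpolant with $\bar\sigma_n^d\|f\|_{\sigma_n}^2\le e^{C\Phi_n}$.*

For fixed bandwidth the exponent is $n^{1/d}\log n$. The exponent $n^{1/d}$ was obtained in [16] for a related notion of overfitting.

### 2.2 Key Technical Ideas

We group the inputs into cubes, which serve as clusters. In [1] the signal subspace consists of the vectors that are constant on each cluster. We use polynomials on each cluster instead, and balance their degree against the cluster size. This gives a signal subspace of dimension $O(k^d)$. Outside it, the squared singular values of the Jacobian are $O(\bar\sigma^de^{-c\varphi_\sigma(k)})$. Under (II), the SVM therefore stays close to a subspace of dimension $o(n)$.

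When (II) fails, we distinguish two situations.

- If the budget still covers interpolation after the inputs are shrunk by any constant factor, we use nested clusters. The SVM can fit any labeling of the centers but cannot separate points within a cluster. One corrupted label then spoils its whole cluster.
- In the remaining, critical case, nested clusters are too expensive and we use uniform inputs. We show that the noisy labels themselves bound the gradient of $g_n$ at most locations, which rules out narrow spikes.

## 3 Conclusions

We have determined all deterministic hyperparameter sequences that make the Gaussian SVM universally consistent on a bounded domain. Under (I), the same proofs show that (II) is also necessary and sufficient for the SVM without offset. We do not characterize that variant when (I) fails, and we do not treat the hard-margin case $\lambda=0$. Our counterexamples are chosen to suit the hyperparameter sequences. The exact window for one prescribed distribution remains open.

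## 4 Technical Approach and General Theory

### 4.1 Bimodal structure of the Gaussian kernel

**Definition 4.1.** The space $H_\sigma$ is *$(N,\epsilon)$-bimodal* if the following holds for every probability measure $Q$ on $[0,1]^d$. There is a linear space $\mathcal S_+$ of dimension at most $N$, containing the constants, such that
$$\operatorname{dist}_{L_2(Q)}(f,\mathcal S_+)\le\epsilon\|f\|_\sigma\qquad\text{for all }f\in H_\sigma.$$

For empirical $Q$, this is the noise-subspace condition of [1], applied to the Jacobian of $f\mapsto n^{-1/2}(f(x_i))_{i\le n}$.

**Theorem 4.2 (Bimodal spectrum).** *There are $c_0,C_0>0$ such that, if $k\ge1$ and $\varphi_\sigma(k)\ge C_0$, then $H_\sigma$ is $(Ck^d,\epsilon)$-bimodal with $\epsilon^2=C_0\bar\sigma^de^{-c_0\varphi_\sigma(k)}$.*

### 4.2 Meta results on learning with noisy labels

Let $[g]$ denote $g$ clipped to $[-1,1]$, and set
$$\Delta_n(R)=\sup_{\|f\|_\sigma\le R,\ b\in\mathbb R}\big|(P_n-P)\,\ell\big(y[f+b]\big)\big|.$$

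**Theorem 4.3 (Noise is not fitted within radius $o(1/\epsilon)$).** *If $H_\sigma$ is $(N,\epsilon)$-bimodal, then with probability at least $1-\exp(-n^{1/3}/2)$,*
$$\Delta_n(R)\le C\sqrt{N/n}+2\epsilon R+n^{-1/3}.$$

**Theorem 4.4 (A corrupted label spoils its cluster).** *Take corrupted constant labels and $(M,\varepsilon_0)$-clusterable inputs. Let $\delta\le1/4$ and $\varepsilon_0\le\delta\sigma\sqrt\lambda$. Suppose every $\pm1$ labeling of the centers has an interpolant $f$ with $\lambda\|f\|_\sigma^2\le\delta$. Then*
$$\mathbb E\,P(g_n<0)\ge\frac nM\Big(\frac14\Big(1-\frac1M\Big)^{n-1}-6\delta\Big).$$

## 5 Proofs

We use two standard descriptions of the norm [21, Ch. 10], [8, §4.4]:
$$\|f\|_\sigma^2=(2\pi)^{-d}(2\pi\sigma^2)^{-d/2}\int|\hat f(\omega)|^2e^{\sigma^2\|\omega\|^2/2}\,d\omega,\tag{2}$$
$$\Big\|e^{-\|x\|^2/2\sigma^2}\sum_\alpha a_\alpha x^\alpha\Big\|_\sigma^2=\sum_\alpha a_\alpha^2\,\alpha!\,\sigma^{2|\alpha|}.\tag{3}$$
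Here $\alpha$ is a multi-index of total degree $|\alpha|$. By (2), each $f\in H_\sigma$ extends to an entire function. Cauchy–Schwarz and Plancherel give, for $\eta\in\mathbb R^d$,
$$|f(x+i\eta)|^2\le e^{2\|\eta\|^2/\sigma^2}\|f\|_\sigma^2,\qquad\int|f(x+i\eta)|^2dx\le(2\pi\sigma^2)^{d/2}e^{2\|\eta\|^2/\sigma^2}\|f\|_\sigma^2.\tag{4}$$
The reproducing property gives
$$|f(x)-f(x')|\le\|f\|_\sigma\|x-x'\|/\sigma.\tag{5}$$

We also use the following published results.

- **Calibration [5].** For every $g$, $\operatorname{err}(g)-\operatorname{err}^*\le P\ell(yg)-2\operatorname{err}^*$.
- **Entropy bound [22, §§2.2, 2.6].** A $[-1,1]$-valued class of pseudo-dimension $N\ge1$ has empirical Rademacher complexity at most $C\sqrt{N/n}$.
- **Net theorem [23].** Consider a set system of VC dimension at most $N$, and $t\ge\max(N,8/\varepsilon)$ i.i.d. points. The points miss some set of probability at least $\varepsilon$ with probability at most $2(2et/N)^N2^{-\varepsilon t/2}$.
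- **Bernstein's inequality [24].** If $G$ is bounded on $\mathbb R^d$ and entire of exponential type $\tau$ in each variable, then $\|\partial^\alpha G\|_\infty\le\tau^{|\alpha|}\|G\|_\infty$.
- **Remez inequality [25].** If $T$ is a polynomial of degree at most $r$, and $E$ fills at least half the volume of a cube $Q$, then $\sup_Q|T|\le(8d)^r\sup_E|T|$.
- **Separated frequencies [26].** If the reals $a_l$ are $\gamma$-separated, then $\int_{-W}^W|\sum_lc_le^{i\omega a_l}|^2d\omega\ge(2W-2\pi/\gamma)\sum_l|c_l|^2$.

### 5.1 Proofs for General Theory

**Proof of Theorem 4.3.** We have $\ell(y[g])=1-y[g]$. By symmetrization, $\mathbb E\Delta_n(R)$ is at most twice the expected Rademacher complexity of the functions $[f+b]$.

Apply Definition 4.1 to the empirical law of the inputs. Each $[f+b]$ is within $\epsilon R$, in empirical $L_2$ norm, of $[s]$ for some $s\in\mathcal S_+$. The class of these $[s]$ has pseudo-dimension at most $N$. Hence $\mathbb E\Delta_n(R)\le C\sqrt{N/n}+2\epsilon R$. Changing one sample changes $\Delta_n(R)$ by at most $2/n$, so McDiarmid's inequality finishes the proof. ∎

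**Proof of Theorem 4.4.** Let $\widetilde{\mathcal L}$ be the empirical hinge loss after every input is moved to its cluster center. The contribution of each cluster is minimized by a majority label. Let $f^\circ$ interpolate these labels with $\lambda\|f^\circ\|_\sigma^2\le\delta$.

By (1) and (5), both $g_n$ and $f^\circ$ change by at most $\delta$ between a point of a cluster and its center. Optimality of the SVM therefore gives
$$\widetilde{\mathcal L}(g_n)\le\widetilde{\mathcal L}(f^\circ)+3\delta.$$

Consider a cluster that contains exactly one sample, with label $-1$. If $g_n\ge-1/2$ at its center, it contributes at least $1/(2n)$ to $\widetilde{\mathcal L}(g_n)-\widetilde{\mathcal L}(f^\circ)$. No cluster contributes a negative amount, so this happens for at most $6\delta n$ such clusters. On each of the others, $g_n<0$ throughout. The expected number of such clusters is $\frac n4(1-1/M)^{n-1}$, and each has mass $1/M$. ∎

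### 5.2 Proofs for the Gaussian kernel

**Lemma 5.1 (Polynomial approximation on clusters).** *There are $c_0,C_0>0$ with the following property. Let $k\ge1$ be real, with $\varphi_\sigma(k)\ge C_0$. Then there are positive integers $j,m$ with*
$$k/2\le jm\le k,\qquad j\ge c_0\min(k,\sigma^2k^2),$$
*and for each $f\in H_\sigma$ a function $\epsilon_f\ge0$, such that:*

*(a) For every $z$ and every integer $r\ge0$, the Taylor polynomial of $f$ at $z$ of degree less than $j+r$ is within $2^{-r}\epsilon_f(z)$ of $f$ on the cube of side $1/m$ centered at $z$.*

*(b) Divide $[0,1]^d$ into cubes of side $1/m'$, for an integer $m'\ge m$. The average of $\epsilon_f^2$ over their centers is at most $C_0\bar\sigma^de^{-c_0\varphi_\sigma(k)}\|f\|_\sigma^2$.*

**Proof.** Set
$$A=4e^{16d},\quad m=\lceil A/(\sigma^2k)\rceil,\quad j=\lfloor k/m\rfloor,\quad U=\max(A,\sigma^2k),\quad R=\sigma\sqrt j.$$
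Take $C_0\ge2A$. Since $\sigma^2k^2\ge\varphi_\sigma(k)\ge2A$, we have $m\le k$, and so $j\ge k/(2m)$. It follows that
$$j\ge\tfrac k4\min(1,\sigma^2k/A),\qquad(mR)^2\ge U/2\ge1.\tag{6}$$
Let $F(z)$ be the maximum of $|f|$ on the complex polydisc of radius $R$ about $z$. Put $\epsilon_f(z)=F(z)(mR)^{-j}$.

If $|x-z|\le1/(2m)$, then $\zeta\mapsto f(z+\zeta(x-z))$ is bounded by $F(z)$ for $|\zeta|\le2mR$. By Cauchy's estimates, the Taylor remainder in (a) is at most $2F(z)(2mR)^{-j-r}\le2^{-r}\epsilon_f(z)$.

For (b), we claim that the average of $F^2$ is at most $C\bar\sigma^de^{8dj}\|f\|_\sigma^2$. When $\sigma\ge1$, this follows from the first bound in (4).

When $\sigma<1$, the sub-mean value inequality bounds $F(z)^2$ by $(\pi R^2)^{-d}$ times the integral of $|f|^2$ over the polydisc of radius $2R$ about $z$. Each point lies in at most $(5Rm')^d$ of these polydiscs, and their imaginary parts lie in $[-2R,2R]^d$. The second bound in (4) gives
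$$\sum_zF(z)^2\le(\pi R^2)^{-d}(5Rm')^d(4R)^d(2\pi\sigma^2)^{d/2}e^{8dj}\|f\|_\sigma^2,$$
which proves the claim.

Finally, $e^{8dj}(mR)^{-2j}\le(2e^{8d}/U)^j\le U^{-j/2}$. By (6), $j\log U\ge c\,\varphi_\sigma(k)$, both when $\sigma^2k\ge A$ and when $\sigma^2k<A$. ∎

**Proof of Theorem 4.2.** Partition $[0,1]^d$ into $m^d$ cubes $B$ of side $1/m$, and put $r_B=\lceil\log_2(1+m^dQ(B))\rceil$. Let $\mathcal S_+$ consist of the functions that are polynomials of degree less than $j+r_B$ on each $B$. Then
$$\dim\mathcal S_+\le\sum_B(j+r_B)^d\le C\sum_B\big(j^d+m^dQ(B)\big)\le Ck^d.$$
Since $4^{-r_B}Q(B)\le m^{-d}$, part (a) of Lemma 5.1 bounds the squared distance from $f$ to $\mathcal S_+$ by the average in part (b). ∎

We next bound the cost of interpolation. For $0<\rho\le1$, consider the grids $\mathcal A^d$, where $\mathcal A$ is a set of $k$ reals that are $\rho/k$-separated. Let $I(\sigma,k,\rho)$ be the smallest squared norm that suffices to interpolate every $\pm1$ labeling of every such grid.

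**Lemma 5.2 (Cost of fitting the cluster centers).**
$$I(\sigma,k,\rho)^{1/d}\le C\min(k,1/\sigma)\exp(2\pi^2\sigma^2k^2/\rho^2),\tag{7}$$
$$I(\sigma,k,\rho)^{1/d}\le\big(C(1+\sigma^2k/\rho^2)\big)^k.\tag{8}$$

**Proof.** Let $\Gamma$ be the one-dimensional Gram matrix of $\mathcal A=\{a_l\}$, with smallest eigenvalue $\mu$. The Gram matrix of the grid is $\Gamma^{\otimes d}$, so squared norm $(k/\mu)^d$ suffices.

For (7) we use the standard Fourier argument [21, Ch. 12]. Put $W=\max(2\pi k/\rho,1/\sigma)$. By the bound for separated frequencies,
$$c^\top\Gamma c=\frac\sigma{\sqrt{2\pi}}\int e^{-\sigma^2\omega^2/2}\Big|\sum_lc_le^{i\omega a_l}\Big|^2d\omega\ge\frac{\sigma W}{\sqrt{2\pi}}e^{-\sigma^2W^2/2}\|c\|^2.$$
Now use $\sigma W\ge\max(1,\sigma k)$ and $\sigma^2W^2\le1+4\pi^2\sigma^2k^2/\rho^2$.

For (8), note that $1/\mu\le\operatorname{tr}\Gamma^{-1}$. The entry $(\Gamma^{-1})_{ii}$ is the least squared norm of a function equal to $1$ at $a_i$ and to $0$ at the other points. One such function is
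$$e^{-t^2/2\sigma^2}\prod_{l\ne i}\Big(1-\frac t{a_l-a_i}\Big),\qquad t=x-a_i.$$
The $r$-th nearest neighbor of $a_i$ is at distance at least $r\rho/(2k)$. So the coefficient of $t^r$ in the product has modulus at most $2^k(2k/\rho)^r/r!$. By (3) and translation invariance,
$$(\Gamma^{-1})_{ii}\le4^k\sum_{r<k}\frac{(4\sigma^2k^2/\rho^2)^r}{r!}\le\big(4e(1+4\sigma^2k/\rho^2)\big)^k.$$
The remaining factor $k^2$ is absorbed into $C^k$. ∎

#### 5.2.1 Proof of Theorem 2.3

Fix $\kappa\in(0,1]$. By concavity of the logarithm, $\varphi_{\sigma_n}(\kappa n^{1/d})\ge\kappa^2\Phi_n$. Let $R_n$ be deterministic radii. Theorems 4.2 and 4.3 and the Borel–Cantelli lemma give, almost surely for all large $n$,
$$\Delta_n(R_n)\le C\kappa^{d/2}+C\big(\bar\sigma_n^dR_n^2e^{-c_0\kappa^2\Phi_n}\big)^{1/2}+n^{-1/3}.\tag{9}$$
Choose $\kappa$ with $C\kappa^{d/2}<\varepsilon/2$, and set $\bar\sigma_n^dR_n^2=e^{c_0\kappa^2\Phi_n/2}$. Then $\Delta_n(R_n)<\varepsilon$ eventually. Clipping does not increase the hinge loss, so every pair with $\|f\|_{\sigma_n}\le R_n$ has empirical loss greater than $2\operatorname{err}^*-\varepsilon$.

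For the converse take $\rho=1$. Use (7) when $\sigma_n^2k\le1$, and (8) otherwise. ∎

#### 5.2.2 Sufficiency of (I) and (II)

The conditions imply $L_n\to\infty$ and $\Phi_n\to\infty$. Apply (9) with $R_n=\lambda_n^{-1/2}$, and let $\kappa\downarrow0$ along a sequence. This gives $\Delta_n(\lambda_n^{-1/2})\to0$ almost surely.

Fix $\varepsilon>0$. Polynomials are dense in $L_1$ of the input law, so some polynomial $p$ has $P\ell(yp)\le2\operatorname{err}^*+\varepsilon$. We claim that for every $\sigma$ there is $h_\sigma\in H_\sigma$ with
$$\sup_{[0,1]^d}|h_\sigma-p|\le\varepsilon,\qquad\bar\sigma^d\|h_\sigma\|_\sigma^2\le C'(e+\sigma)^{C'},$$
where $C'$ does not depend on $\sigma$.

For $\sigma$ below a small $\sigma_0$, extend $p$ from the cube to a continuous function of compact support. Convolve it with the $N(0,\sigma^2I)$ density and apply (2). For $\sigma\ge\sigma_0$, take
$$h_\sigma(x)=e^{-\|x\|^2/2\sigma^2}p(x)\sum_{i\le r}\frac{(\|x\|^2/2\sigma^2)^i}{i!}$$
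with a large fixed $r$. The polynomial factor has bounded degree and bounded coefficients, so (3) proves the claim.

By (I), $\lambda_n\|h_{\sigma_n}\|_{\sigma_n}^2\to0$. Optimality of the SVM gives
$$P\ell(y[g_n])\le\lambda_n\|h_{\sigma_n}\|_{\sigma_n}^2+P_n\ell(yp)+\varepsilon+\Delta_n(\lambda_n^{-1/2}).$$
The right side has upper limit at most $2\operatorname{err}^*+2\varepsilon$ almost surely. Since $g_n$ and $[g_n]$ make the same predictions, calibration gives $\operatorname{err}(g_n)\to\operatorname{err}^*$ almost surely. ∎

### 5.3 Overfitting on nested clusters

**Proposition 5.3.** *Suppose there are $\kappa\in(0,1/2]$ and a subsequence along which, for every fixed $\rho\in(0,1]$,*
$$\max_{k\le2\kappa n^{1/d}}\lambda_nI(\sigma_n,k,\rho)\to0.$$
*Then the SVM is not universally consistent.*

**Proof.** We build families $\mathcal I_r$ of $k_r$ disjoint closed intervals of common length $w_r$. Start with $\mathcal I_0=\{[0,1]\}$, and put $\delta_r=1/(r+3)$.

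Given $\mathcal I_{r-1}$, let $\rho=k_{r-1}w_{r-1}$. Choose $n=n_r>n_{r-1}$ in the subsequence so large that $\kappa n^{1/d}\ge k_{r-1}$ and the displayed maximum is at most $\delta_r$. Let $k_r$ be a multiple of $k_{r-1}$ in $[\kappa n^{1/d},2\kappa n^{1/d}]$.

Cut each interval of $\mathcal I_{r-1}$ into $k_r/k_{r-1}$ equal pieces. Their midpoints are $\rho/k_r$-separated. Let $\mathcal I_r$ consist of intervals centered at these midpoints, of length
$$w_r<\min\big(\rho/k_r,\ \delta_r\sigma_n\sqrt{\lambda_n/d}\big).$$

Let $\nu$ be the probability measure that gives mass $1/k_r$ to each interval of $\mathcal I_r$, for every $r$. Take input law $\nu^{\otimes d}$ and corrupted constant labels. At sample size $n_r$, Theorem 4.4 applies with $M=k_r^d$ and $\delta=\delta_r$. Since $1\le n_r/M\le\kappa^{-d}$,
$$\liminf_r\mathbb E\,P(g_{n_r}<0)\ge\tfrac14\exp(-\kappa^{-d})>0.\qquad∎$$

### 5.4 Overfitting in the critical regime

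The next lemma says that a polynomial cannot be steep unless it pays for this on nearby noisy labels. The combination of Bernstein's and Remez's inequalities is in the spirit of Kovrijkine [27].

For an integer $\Omega$, divide $[0,\Omega]^d$ into unit cubes $U_z$. We call their centers $z$ *sites*. A site is *central* if it lies in $[\Omega/3,2\Omega/3]^d$.

**Lemma 5.4 (Noisy labels bound the gradient).** *There is $D=D(d)\ge1$ with the following property. Draw $n\ge D\Omega^d$ uniform inputs in $[0,\Omega]^d$ with corrupted constant labels. Fix a central site $z$, a number $R_0\ge1$, and an integer $j\le\Omega$ that is sufficiently large in terms of $d$ and $R_0$. With probability at least $1-Ce^{-R_0}$, every polynomial $q$ of degree less than $j$ satisfies*
$$\sup_{U_z}\|\nabla q\|\le C(d,R_0)\sum_{i:\,|x_i-z|\le j/2}\frac{(-y_iq(x_i))_+}{(1+|x_i-z|)^{d+1}}.\tag{10}$$

**Proof.** Translate so that $z=0$, and assume $q\ne0$.

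*Localization.* Let $\operatorname{sinc}t=\sin t/t$ and $v(t)=6(t-\sin t)/t^3$. The function $v$ is entire of exponential type $1$. On the real line it takes values in $(0,1]$ and is comparable to $(1+t^2)^{-1}$.

Fix $A\ge4$ with $128/A^3\le2^{-d-1}$. For an integer $B=B(d)$ chosen below, put
$$V(x)=\prod_{a=1}^d\operatorname{sinc}(Ax_a/j)^{4j}\,v(x_a/B)^B,\qquad G=qV.$$
Both functions have exponential type $\tau=4A+1$ in each variable, and $\tau$ does not depend on $B$. Also $0\le V\le1$ and $V(x)\le C_B(1+|x|)^{-2B}$.

Let $S=\max_{|x|\le j/A}|q(x)|$. Chebyshev's growth bound on lines through the origin gives $|q(x)|\le(2A|x|/j)^jS$ for $|x|\ge j/A$. Since $V(x)\le(A|x|/j)^{-4j}$,
$$|G(x)|\le(128/A^3)^jS\le2^{-(d+1)j}S\qquad\text{for }|x|\ge j/4.$$
On the other hand $(\sin1)^4\ge1/2$, so $\|G\|_\infty\ge c_B2^{-dj}(1+j)^{-2Bd}S$. For large $j$, the maximum of $|G|$ is therefore attained at a point $x^*$ with $|x^*|<j/4$.

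*A good event.* For $w\in\mathbb Z^d$ with $|w|\le j/4+1$, set
$$R(w)=R_0+(d+1)\log(1+|w|),\quad Q_w=\{x:|x-w|\le R(w)\},\quad r_w=\lceil100ed^2\tau R(w)\rceil.$$
For large $j$, each $Q_w$ lies in $\{|x|\le j/3\}$, and hence in the support of the inputs.

Call $Q_w$ *good* if, for every polynomial $T$ of degree at most $r_w$, the set $Q_w\cap\{T>0\}$ contains samples of both labels whenever it fills at least a quarter of $Q_w$. These sets form a system of VC dimension at most $CR(w)^d$. The expected number of samples in $Q_w$ is at least $D(2R(w))^d$.

Apply a Chernoff bound to this number, and then the net theorem with $\varepsilon=1/16$ for each label. If $D$ is large in terms of $d$, then $Q_w$ fails to be good with probability at most $e^{-R(w)}$. Summing over $w$, all the cubes are good with probability at least $1-Ce^{-R_0}$. This event does not depend on $q$.

*Finding a sample of the wrong sign.* Let $w$ be a lattice point nearest to $x^*$, and write $r=r_w$. Let $T$ be the Taylor polynomial of $G$ at $w$ of degree less than $r$. By Bernstein's inequality,
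$$\sup_{Q_w}|G-T|\le\frac{(d\tau R(w))^r}{r!}\|G\|_\infty\le(100d)^{-r}\|G\|_\infty.$$
In particular $\sup_{Q_w}|T|\ge\|G\|_\infty/2$. By the Remez inequality, $|T|>(32d)^{-r}\|G\|_\infty$ on more than half of $Q_w$. One of the two signs of $T$ accounts for at least a quarter of $Q_w$.

Since $Q_w$ is good, this part contains a sample with the opposite label. For that sample,
$$-y_iG(x_i)\ge\tfrac12(32d)^{-r}\|G\|_\infty\ge e^{-C_2R(w)}\|G\|_\infty,$$
where $C_2=C_2(d)$ does not depend on $B$. Consequently,
$$\|G\|_\infty\le e^{C_2R_0}(1+|w|)^{C_2(d+1)}\,V(x_i)\,(-y_iq(x_i))_+.$$

From $|x_i-w|\le R(w)$ we get $1+|w|\le C(d,R_0)(1+|x_i|)$. Choose $B$ with $2B\ge(C_2+1)(d+1)$. Then $\|G\|_\infty$ is bounded by the right side of (10).

Finally, $V\ge c$ on $U_z$ for large $j$. Applying Bernstein's inequality to $G$ and $V$ gives $\|\nabla q\|=\|\nabla(G/V)\|\le C\|G\|_\infty$ there. ∎

**Proposition 5.5.** *Suppose that, along a subsequence and for some constant $C_1$,*
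$$L_n\to\infty,\qquad\sigma_n^2n^{1/d}\le C_1,\qquad C_1^{-1}\le\frac{L_n}{\sigma_n^2n^{2/d}}\le C_1.$$
*Then the SVM is inconsistent for uniform inputs on some cube $[0,s]^d$ with corrupted constant labels.*

**Proof.** We work along the subsequence and drop the index $n$ from $\lambda,\sigma,L$. Unnumbered constants may now depend on $C_1$. Dilating the inputs and the bandwidth by the same factor leaves the SVM unchanged.

*Step 1: Choice of scale.* Let $k=(n/D)^{1/d}$, with $D$ from Lemma 5.4. Since $\sigma^2k\le C_1$, concavity gives
$$\varphi_{\sigma/s}(k)\ge\frac{\sigma^2k^2}{C_1}\log(1+C_1/s^2)\ge\frac{L}{C_1^2D^{2/d}}\log(1+C_1/s^2).$$
Fix $s\le1$ so small that $c_0\varphi_{\sigma/s}(k)\ge2L$.

Dilate $[0,s]^d$ to the unit cube, so that the bandwidth is $\sigma/s\to0$. Apply Lemma 5.1 with $m'=\Omega:=jm$. Then $j\to\infty$, and by (1) the average in part (b) is at most $C_0s^{-d}e^{-L}\to0$.

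Dilate once more, by $\Omega$. We now have the following situation.

- The inputs are uniform on $[0,\Omega]^d$, with $D\le n/\Omega^d\le2^dD$.
- The bandwidth $\beta=\sigma\Omega/s$ satisfies $\beta^2\le C_1L/s^2$ and $\lambda\beta^{-d}=s^de^{-L}\Omega^{-d}$.
- For all but $o(\Omega^d)$ sites $z$, some polynomial $q_z$ of degree less than $j$ satisfies
$$|g_n(x)-q_z(x)|\le1/8\qquad\text{whenever }|x-z|\le j/2.\tag{11}$$

All $o(\cdot)$ bounds in this proof are deterministic.

*Step 2: The SVM is negative at many samples.* Call a central site $z$ *marked* if $g_n(x_i)<-1/2$ for some $x_i\in U_z$. We show that the expected number of marked sites is at least $c_1\Omega^d$, for some $c_1>0$.

Let $\psi(x)=\prod_a\operatorname{sinc}^2(\theta x_a/2)$, whose Fourier transform is supported in $[-\theta,\theta]^d$. Fix a constant $\theta>0$ so small that $d\theta^2\beta^2\le L$ and $\psi(x)\ge1/2$ for $|x|\le1/2$. Put $\Psi=\sup_x\sum_{w\in\mathbb Z^d}\psi(x-w)<\infty$.

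Let $Z$ be the set of sites $z\in[0.4\Omega,0.6\Omega]^d$ with $\sum_iy_i\psi(x_i-z)\le-1$. To estimate its size, put $J=2^{d+1}D\int\psi$. With probability bounded away from zero, $U_z$ contains exactly $\lceil4J+2\rceil$ samples, all labeled $-1$. Given this event, the sum of $\psi(x_i-z)$ over the other samples has mean at most $J$. With probability at least $1/2$ that sum is at most $2J$, and then $z\in Z$. Hence $\mathbb E|Z|\ge c\Omega^d$.

Consider the perturbation
$$u=\frac1{2\Psi}\sum_{z\in Z}\psi(\cdot-z).$$
It satisfies $0\le u\le1/2$ and $\int u^2\le C\Omega^d$. It is uniformly $o(1)$ outside the cubes of the central sites. By (2),
$$\lambda\|u\|_\beta^2\le C\lambda\beta^{-d}e^{L/2}\Omega^d\le Ce^{-L/2}.$$
In view of (1), replacing $g_n$ by $g_n-u$ increases the penalty by at most $o(1)$.

The loss of sample $i$ increases by at most $y_iu(x_i)$ if $g_n(x_i)\ge-1/2$. Otherwise it increases by at most $y_iu(x_i)+u(x_i)$. Let $N_z$ be the number of samples in $U_z$. Optimality of $g_n$ gives
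$$\frac{|Z|}{2\Psi}\le-\sum_iy_iu(x_i)\le\frac12\sum_{z\text{ marked}}N_z+o(n).$$
Take expectations. Since $\mathbb EN_z^2\le C$, Cauchy–Schwarz gives the claimed bound $c_1\Omega^d$.

*Step 3: The negative regions are not narrow.* Choose $R_0$ so that the failure probability in Lemma 5.4 is at most $c_1/4$. Consider the central sites at which both (10) and (11) hold.

At such a site, (11) gives $(-y_iq_z(x_i))_+\le\ell(y_ig_n(x_i))$ for every term of (10). These losses sum to at most $n$, by (1). Summing (10) over these sites yields
$$\sum_z\sup_{U_z}\|\nabla q_z\|\le C(d,R_0)\,n.$$
So for a large constant $\Lambda\ge1$, at most $c_1\Omega^d/4$ of them have $\sup_{U_z}\|\nabla q_z\|>\Lambda$.

For large $n$, the expected number of marked sites that satisfy (11) and this gradient bound is therefore at least $c_1\Omega^d/4$. At each of them, $q_z<-3/8$ at some point of $U_z$. Within Euclidean distance $1/(4\Lambda)$ of that point, and inside $U_z$, we have $q_z<-1/8$ and hence $g_n<0$.

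Each such region has volume at least $c\Lambda^{-d}$, and the regions lie in distinct cubes. Thus $\mathbb E\,P(g_n<0)\ge c\,c_1\Lambda^{-d}$. ∎

### 5.5 Underfitting

**Proposition 5.6.** *The SVM is not universally consistent if either of the following holds along a subsequence:*

*(a) $\lambda_n\ge a\max(\bar\sigma_n^d,1/n)$ for some $a>0$;*

*(b) $\sigma_n\to\infty$ and $\lambda_n\ge\sigma_n^{-r}$ for some integer $r\ge1$.*

**Proof.** In both parts, $\mu>0$ is a small constant.

(a) With probability $\mu$, let $y=-1$ and draw $x$ from the uniform law $Q_-$ on one half of the cube. Otherwise let $y=+1$ and draw $x$ uniformly from the other half. Then $\operatorname{err}^*=0$.

The kernel is nonnegative, so for every probability measure $Q$ the reproducing property gives
$$Q|f|\le\|f\|_\sigma\Big(\iint\mathcal K_\sigma\,dQ\,dQ\Big)^{1/2}.$$
The double integral is at most $C\bar\sigma_n^d$ for $Q_-$. For the empirical measure, its mean is at most $1/n+C\bar\sigma_n^d$. So for large $n$, with probability at least $1/2$, both integrals are at most $C\lambda_n/a$ and at most $2\mu n$ labels are negative.

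On this event, comparison with $(f,b)=(0,1)$ bounds the objective by $4\mu$. Hence $P_n|f_n|$ and $Q_-|f_n|$ are at most $C\sqrt{\mu/a}$. The positive samples give
$$(1-2\mu)(1-b_n)_+\le4\mu+P_n|f_n|.$$
For small $\mu$ this forces $b_n\ge1/2$. Then $Q_-(g_n<0)\le2Q_-|f_n|\le1/2$, so $\operatorname{err}(g_n)\ge\mu/2$.

(b) By (1), $\|f_n\|_{\sigma_n}\le\sigma_n^{r/2}$. Apply (4) and Cauchy's estimates on the disc of radius $\sigma_n$ in the first coordinate. They show that on the segment $[0,1]e_1$, the function $f_n$ is within $O(\sigma_n^{-r/2})$ of a polynomial of degree less than $r$. Put $z_i=(i/r)e_1$. Taking the $r$-th finite difference gives
$$|g_n(z_0)-1|\le2^r\sum_{i=1}^r|g_n(z_i)-1|+o(1).$$

Give $z_0$ mass $\mu\le1/4$ and label $-1$. Divide the remaining mass equally among $z_1,\dots,z_r$, with corrupted constant labels.

With probability tending to one, the following two statements hold. For each $i\ge1$, the empirical loss at $z_i$ exceeds that of the constant function $1$ by at least $|g_n(z_i)-1|/(8r)$. At $z_0$, the loss is below that of the constant $1$ by at most $4\mu$.

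Comparison with $(0,1)$ now gives $\sum_{i\ge1}|g_n(z_i)-1|\le32r\mu$. For small $\mu$ it follows that $g_n(z_0)>0$, so the excess error is at least $\mu$. ∎

### 5.6 Completing the Proof of Theorem 2.2

Sufficiency was proved in Section 5.2.2. For necessity we pass to subsequences as needed.

Suppose (I) fails, so that $L_n\le C'\log(e+\sigma_n)$ along a subsequence. There are three cases.

1. If $\sigma_n\to\infty$, Proposition 5.6(b) applies.
2. If $\sigma_n$ is bounded, then $\lambda_n\ge c'\bar\sigma_n^d$ for some $c'>0$. When $n\lambda_n$ is also bounded away from zero, Proposition 5.6(a) applies.
3. If $\sigma_n$ is bounded and $n\lambda_n\to0$, the same inequality gives $\sigma_nn^{1/d}\to0$. By (7), $\lambda_nI(\sigma_n,k,\rho)\le Cn\lambda_ne^{o(1)}\to0$ for $k\le n^{1/d}$. Proposition 5.3 applies with $\kappa=1/2$.

Now suppose (I) holds and (II) fails. Then $L_n\to\infty$, and $L_n\ge a\Phi_n$ along a subsequence for some $a>0$. Again there are three cases.

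4. If $\sigma_n^2n^{1/d}\to\infty$, take $\kappa=\min(1/2,a/(4d))$. For fixed $\rho$ and $k\le2\kappa n^{1/d}$, bound (8) gives
$$\log\big(\lambda_nI(\sigma_n,k,\rho)\big)\le-L_n+(2d\kappa+o(1))\Phi_n\to-\infty.$$
So Proposition 5.3 applies.
5. If $\sigma_n^2n^{1/d}$ is bounded, then $\sigma_n\to0$ and $\Phi_n\asymp\sigma_n^2n^{2/d}$. When also $L_n/\Phi_n\to\infty$, bound (7) gives $\lambda_nI(\sigma_n,k,\rho)\le Ce^{-L_n+o(L_n)}\to0$ for $k\le n^{1/d}$. Proposition 5.3 applies with $\kappa=1/2$.
6. If $\sigma_n^2n^{1/d}$ and $L_n/\Phi_n$ are both bounded, then $L_n\asymp\sigma_n^2n^{2/d}$ and Proposition 5.5 applies.

In each case, one fixed distribution has expected excess error bounded away from zero along a subsequence. ∎
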